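# Lower Bounds for Properly Learning PDFA with Asynchronous Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asynchronous PDFA (AsPDFA) is a PDFA whose transitions have exponentially distributed durations. We prove unconditional lower bounds on the number of examples needed to learn one to KL divergence $\epsilon$ with confidence $1-\delta$, when the hypothesis must be an AsPDFA of any size. Let the target have $n$ states, $s\ge3$ symbols, expected length $L$, distinguishability $\mu$, and ratio $R$ between its extreme rates. If $\delta\le1/100$, the numbers $n$, $L$, $1/\mu$ are at least logarithmic in $ns/(\mu\delta)$, and $R$ is large enough, the sample complexity is $\Theta\big(\frac{nsL}{\epsilon\mu^2}\ln R\ln\frac{ns}{\delta}\big)$. Under similar conditions and $L\le1/\mu$, we determine it up to logarithms for every $R\ge64$. We also show that a learner told neither $\epsilon$ nor $\mu$ can have sample size $\epsilon^{-a}\mu^{-b}\,\mathrm{poly}(n,s,L,\ln R,1/\delta)$ exactly when $1/a+2/b\le1$.

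## 1 Motivation

State-merging algorithms learn probabilistic deterministic finite automata (PDFA) in time polynomial in the usual parameters and in $1/\mu$, where $\mu$ is the distinguishability of the target. This was shown by Ron et al. [18] for acyclic automata and by Clark and Thollard [8] in general. Later versions work on streams [9,4,5] or do without $\mu$ as an input [7,3]. The known obstacles to removing $\mu$ from the bounds are computational: a reduction from noisy parity [12], and a bound of $\Omega(\mu^{-c})$ queries, for each $c<1$, in a statistical query model [3]. If time is unlimited, a polynomial sample suffices without any distinguishability; see [1], or Theorem 3(a) below with $R=1$.

Balle, Castro and Gavaldà [2] introduced AsPDFA and announced a learner, `AsLearner`, with sample size
$$\tilde O\big(n^5L^9s^3\,\epsilon^{-6}\mu^{-2}\,\ln(1/\delta)\,\ln^3R\big),\qquad R=\lambda_{\max}/\lambda_{\min}.\tag{1}$$
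Its inputs include neither $\epsilon$ nor $\mu$. Convergence results exist for related timed models [13], but we know of no lower bound that exploits durations.

Here we ask how far (1) can be improved by any learner that outputs an AsPDFA. It turns out that durations make distinguishability a statistical requirement. For large $R$, the factor $\mu^{-2}$ cannot be improved even with unlimited time, and under mild size conditions we find the sample complexity up to a constant factor. We also find the price of knowing neither $\epsilon$ nor $\mu$. As a consequence, no learner with the inputs listed in [2] satisfies (1).

The cause is an asymmetry of the exponential distribution. Predicting a slow transition where there is a fast one costs about $\ln R$, while the opposite mistake costs about $R$. The learner is therefore pushed towards one-sided error, as in [17]. To exploit this, we hide a slow transition behind a combination lock [16]. The analysis uses the second-moment method for sparse mixtures [11]. The argument that accuracy on one easy target forces failure on nearby ones is in the spirit of [6].

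## 2 Results

Our notation is that of [2], with $s=|\Sigma|\ge2$ and $\Sigma'=\Sigma\cup\{\xi\}$. In state $q$, an AsPDFA emits $\sigma\in\Sigma'$ with probability $\gamma(q,\sigma)$, together with an independent duration drawn from $\mathrm{Exp}(\lambda_{q,\sigma})$. It stops if $\sigma=\xi$ and otherwise moves to $\tau(q,\sigma)$. For $u\in\Sigma^*$, $\gamma(q,u)$ is the probability that the output from $q$ begins with $u$. Let $P_q$ be the law of the untimed string generated from $q$. The automaton is *$\mu$-distinguishable* if $\|P_q-P_{q'}\|_\infty\ge\mu$ whenever $q\ne q'$.

We rescale time so that $\lambda_{\min}=1$. Let $\mathcal C(n,s,L,\mu,R)$ contain the $\mu$-distinguishable AsPDFA with at most $n$ states, rates in $[1,R]$, and expected output length at most $L$ from every state, counting $\xi$. A *learner* is a possibly randomized map from samples to AsPDFA, with no restriction on running time or on the size and rates of the hypothesis. Throughout, $\epsilon,\mu\in(0,1]$ and $\delta\in(0,1/2]$.

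Let $m^*$ be the least sample size with which some learner, knowing all parameters, achieves $\mathsf{KL}(A\|\hat A)\le\epsilon$ with probability at least $1-\delta$ for every $A\in\mathcal C(n,s,L,\mu,R)$. Put
$$B=ns\,\mu^{-2}\ln(ns/\delta).$$

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. If $s\ge3$, $\delta\le1/100$, $\min\{n,L,1/\mu\}\ge C_1\ln B$ and $\ln R\ge C_1(\ln B+\mu L)$, then*
$$m^*=\Theta\left(\frac{nsL}{\epsilon\mu^2}\cdot\ln R\cdot\ln\frac{ns}{\delta}\right),$$
*with absolute constants. The upper bound is attained in polynomial time.*

For example, take $s=3$, $L=n$, $R=2^n$, $\epsilon=1$, $\delta=1/100$ and $\mu=2^{-cn}$ for a small constant $c$. Then $2^{\Omega(n)}$ examples are needed, whereas polynomially many suffice for the underlying PDFA.

Call a learner *blind* if, like `AsLearner`, it receives only $n,s,\delta,R$ and the sample. It has *exponents* $(a,b)$, where $a,b>0$, if there is a polynomial $p$ such that, for all values of the parameters, it meets the guarantee above whenever the sample size satisfies
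$$m\ge p\big(n,s,L,\ln R,1/\delta,\ln\tfrac1{\epsilon\mu}\big)\,\epsilon^{-a}\mu^{-b}.$$

**Theorem 2.** *A blind learner with exponents $(a,b)$ exists if and only if $1/a+2/b\le1$. When it exists, it can run in polynomial time. The impossibility holds even for $s=3$, for $\delta=10^{-4}$, and with $L$ as an additional input.*

With the usual reading of $\tilde O$, the bound (1) asserts exponents $(6,2)$. Hence Theorem 2 of [2] cannot hold with the inputs listed there. It can be repaired by supplying $\mu$ (Lemma 2 below), or by replacing $\mu^{-2}$ with $\mu^{-12/5}$. For a blind learner with $a=6$, no exponent below $12/5$ works.

The last theorem covers narrow time scales. Here $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $n,s,L,1/\epsilon,1/\delta$, and also in $R$ for (a) and in $1/\mu$ for (b).

**Theorem 3.** *(a) Without any distinguishability assumption, $\tilde O(nsLR/\epsilon)$ examples suffice for a learner with unlimited time.*

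*(b) There is an absolute constant $C_2$ such that, if $s\ge3$, $\delta\le1/100$, $R\ge64$, $\min\{n,L\}\ge C_2\ln^2B$ and $L\le1/\mu$, then*
$$m^*=\tilde\Theta\left(\frac{nsL}{\epsilon}\cdot\min\Big\{R,\ \frac{\ln R}{\mu^2}\Big\}\right).$$

### 2.1 Divergences, Tags and Sinks

We use the chain rule for AsPDFA [2, Theorem 1] in the form
$$\mathsf{KL}(A\|\hat A)=\sum_{u\in\Sigma^*}\gamma(q_0,u)\,d\big(\tau(q_0,u),\hat\tau(\hat q_0,u)\big),\tag{2}$$
$$d(q,\hat q)=\mathsf{KL}\big(\gamma(q,\cdot)\|\hat\gamma(\hat q,\cdot)\big)+\sum_{\sigma\in\Sigma'}\gamma(q,\sigma)\,\mathsf{KL}(\lambda_{q,\sigma}\|\hat\lambda_{\hat q,\sigma}),$$
where $\mathsf{KL}(\lambda\|\hat\lambda)=\ln(\lambda/\hat\lambda)+\hat\lambda/\lambda-1$. Let $\lambda(u)$ and $\hat\lambda(u)$ be the rates of the last transitions taken by $A$ and $\hat A$ on reading $u$. If $\hat A$ cannot read $u$, set $\hat\lambda(u)=\infty$, which gives infinite divergence. Dropping nonnegative terms from (2) yields
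$$\mathsf{KL}(A\|\hat A)\ge\sum_{u\in\Sigma^+}\gamma(q_0,u)\,\mathsf{KL}\big(\lambda(u)\|\hat\lambda(u)\big).\tag{3}$$
We also use three elementary bounds:
$$\mathsf{KL}(\lambda\|\hat\lambda)\ge\ln\frac{\lambda}{\hat\lambda}-1,\qquad \mathsf{KL}(\lambda\|\hat\lambda)\le\ln\frac\lambda{\hat\lambda}\ \ (\hat\lambda\le\lambda),\qquad \mathsf{KL}(1\|\hat\lambda)\ge\frac{\hat\lambda}2\ \ (\hat\lambda\ge8).\tag{4}$$

Our hard targets have $\{0,1,\#\}\subseteq\Sigma$ and share two devices.

*Tags.* A tagged state $q$ has a binary word $u_q$ and a weight $\alpha_q$. With probability $\alpha_q$ it emits $\#$ and moves to a *spelling state*, from which the output is $u_q$ with certainty. When $K$ tags are needed, we use the first $K$ binary words in length-lexicographic order. This set is closed under suffixes, so $K$ spelling states suffice. Tags have length at most $\log_2K$.

*Sinks.* Fix an integer $\ell\ge2$. The fast sink $f$ stops with probability $1/\ell$, and otherwise emits $0$ and loops. The slow sink $z$ has its own tag, of weight $\mu$. Conditionally on not emitting $\#$, it stops or loops with the same probabilities as $f$. **The loop at $z$ has rate $1$, and every other transition in the automaton has rate $R$.** For $j\le\ell$,
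$$\gamma(f,0^j)\ge1/4,\qquad\gamma(z,0^j)\ge(1-\mu)^\ell/4.\tag{5}$$

All states except $f$ and the spelling states will be tagged. The string $\#u_q$ has probability $\alpha_q$ from $q$, and probability $0$ from any state without that tag. Two untagged states are at distance at least $1/2$. So, for $\mu\le1/2$, the automaton is $\mu$-distinguishable provided all weights are at least $\mu$ and states sharing a tag have weights at least $\mu$ apart. Unreachable states may be deleted.

### 2.2 Hiding a Slow Transition

Fix integers $1\le h\le k$ and reals $0<\rho\le1/2$, $\mu\le1/(16k)$ and $R\ge64$. Put $\eta=1/(8k)$.

The automata begin with a complete binary tree of depth $h$, rooted at $q_0$, whose nodes have distinct tags. The root has weight $1-\rho(1-\eta)^{-h}\ge3/7$ and the other nodes have weight $\eta$. Inner nodes split their remaining probability evenly between $0$ and $1$. Leaves split it evenly among the symbols of $\Sigma\setminus\{\#\}$.

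We call these $D=2^h(s-1)$ transitions out of the leaves *gates*, and identify a gate with the word that leads through it. Each gate is used with probability $\rho/D$.

There are also two chains, $f_1,\dots,f_k$ and $z_1,\dots,z_k$, and we write $f_{k+1}=f$ and $z_{k+1}=z$. For $i\le k$, the states $f_i$ and $z_i$ share a tag of their own. Their weights are
$$\alpha_i=\eta+\frac1{8i^2}\qquad\text{and}\qquad\alpha_i+\mu,$$
respectively, and both split the remaining probability evenly between $0$ and $1$. From $f_i$, both bits lead to $f_{i+1}$. Given a password $w\in\{0,1\}^k$, the bit $w_i$ leads from $z_i$ to $z_{i+1}$, and the other bit leads to $f_{i+1}$.

For a set $G$ of gates, let $A_{G,w}$ send the gates in $G$ to $z_1$ and the others to $f_1$. Let $A_0$ send every gate to $f_1$, with $z_1,\dots,z_{k+1}$ deleted.

These automata use at most $2^{h+1}+k$ tags. They have at most $2^{h+2}+3k+1$ states and expected length at most $3k+3+\ell$. Every $A_{G,w}$ is $\mu$-distinguishable, and $A_0$ is even $\eta$-distinguishable. Put
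$$\epsilon_0=\frac{\rho\ell\ln R}{640},\qquad\epsilon_1=\frac{\rho(1-\mu)^\ell\sqrt R}{16D2^k}.$$

**Lemma 1.** *Let $\delta\le1/100$. Suppose that a learner with $m$ examples achieves divergence at most $\epsilon_0$ on $A_0$, and at most $\epsilon_1$ on every $A_{G,w}$, each with probability at least $1-\delta$. Then*
$$m\rho>\frac{2^k}{20}\qquad\text{or}\qquad m\rho\ge\frac{D}{288\mu^2}\ln\frac{\sqrt D}{3840\,\delta}.$$

*Proof.* Assume $m\rho\le2^k/20$. Write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation over a sample from $A_0$ and the learner's coins.

*Step 1: the learner must usually predict fast transitions.* Call a pair $(g,w)$, consisting of a gate and a password, *exposed* if $\hat\lambda(gw0^j)>\sqrt R$ for some $1\le j\le\ell$. We have $\sum_i(\alpha_i+\mu)<1/2$. By (5), each prefix $gw0^j$ therefore has probability at least $\rho/(8D2^k)$ under $A_0$. If $g\in G$, it has probability at least $(1-\mu)^\ell\rho/(8D2^k)$ under $A_{G,w}$. So (3) and (4) give:

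- If $g\in G$ and $(g,w)$ is exposed, then $\mathsf{KL}(A_{G,w}\|\hat A)>\epsilon_1$.
- Each unexposed pair contributes at least $\rho\ell\ln R/(32D2^k)$ to $\mathsf{KL}(A_0\|\hat A)$.

By the second fact, success on $A_0$ leaves at most $1/20$ of the pairs unexposed. The expected unexposed fraction under $\mathbb P_0$ is thus at most $1/20+\delta\le1/16$. Fix a password $w$ for which the expected fraction of gates $g$ with $(g,w)$ unexposed is at most $1/16$.

*Step 2: the chains are hard to tell apart.* In this step only, disarm the lock by replacing $z_{k+1}$ with $f$. Let $x_i$ be the $\chi^2$-divergence, in either fixed direction, between the laws of the timed outputs from $f_i$ and $z_i$. Then $x_{k+1}=0$. For one ordering $(\alpha,\beta)$ of the pair $\alpha_i,\alpha_i+\mu$,
$$1+x_i=\frac{\beta^2}{\alpha}+\frac{(1-\beta)^2}{1-\alpha}\Big(1+\frac{x_{i+1}}2\Big).$$
Since $\mu\le\alpha_i(1-\alpha_i)$, we have $(1-\beta)^2\le1-\alpha$. Hence
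$$x_i\le\frac{\mu^2}{\alpha(1-\alpha)}+\frac{x_{i+1}}2\le16i^2\mu^2+\frac{x_{i+1}}2,$$
and $x_1\le16\mu^2\sum_ii^22^{1-i}\le192\mu^2$.

Let $r$ be the density of the disarmed law from $z_1$ with respect to the law from $f_1$. Let $r_g$ be the product of the values of $r$ on the suffixes that follow gate $g$ in the sample. Put $\kappa=192\mu^2m\rho/D$. Examples are independent and each uses at most one gate, so
$$\mathbb E_0r_g=1,\qquad\mathbb E_0r_gr_{g'}=1\ \ (g\ne g'),\qquad\mathbb E_0r_g^2,\ \mathbb E_0r_g^{-1}\le\Big(1+\frac{192\mu^2\rho}D\Big)^m\le e^\kappa.\tag{6}$$

*Step 3: a typical event.* Let $X$ be the set of gates $g$ such that $(g,w)$ is exposed and $r_g\ge e^{-\kappa}/16$. By Step 1 and Markov's inequality for $r_g^{-1}$, the expected fraction of gates outside $X$ is at most $1/8$. Thus $\mathbb P_0(|X|\ge D/2)\ge3/4$.

Put
$$\pi=\tfrac14(De^\kappa)^{-1/2},\qquad y_g=\pi(r_g-1),\qquad M=\prod_g(1+y_g).$$
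By (6), $\mathbb E_0(\sum y_g)^2=\mathbb E_0\sum y_g^2\le1/16$. Since $y_g\ge-1/4$, we have $\ln M\ge\sum y_g-\sum y_g^2$. Therefore $\mathbb P_0(M\ge e^{-2})\ge7/8$.

Finally, the probability that some example begins with a gate followed by $w$ is at most $m\rho2^{-k}\le1/20$. Let $\mathcal E$ be the event that no example does, that $|X|\ge D/2$, and that $M\ge e^{-2}$. Then $\mathbb P_0(\mathcal E)\ge1/2$.

*Step 4: change of measure.* On $\mathcal E$ no example opens the lock. The likelihood ratio of the sample under $A_{G,w}$ and $A_0$ is then exactly $\prod_{g\in G}r_g$. By Step 1, the learner fails on $A_{G,w}$ whenever $G$ meets $X$. So for every $G$,
$$\delta\ge\mathbb E_0\Big[\mathbf 1_{\mathcal E}\,\mathbf 1_{G\cap X\ne\emptyset}\prod_{g\in G}r_g\Big].$$
Average this over a random $G$ that contains each gate independently with probability $\pi$:
$$\delta\ge\mathbb E_0\Big[\mathbf 1_{\mathcal E}\,M\Big(1-\prod_{g\in X}\frac{1-\pi}{1-\pi+\pi r_g}\Big)\Big].$$
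The last product is at most $1/(1+\pi\sum_{g\in X}r_g)$. On $\mathcal E$ we have $\pi\sum_{g\in X}r_g\ge v$, where $v=\sqrt D\,e^{-3\kappa/2}/128$. It follows that $\delta\ge v/(15(1+v))$. Since $\delta\le1/100$, this forces $v\le30\delta$, which is the second alternative of the lemma. ∎

### 2.3 A Matching Learner

The lower bound is matched by ordinary state merging, in the one-pass style of [9,4] and with a ground state as in [8,2]. We claim no novelty for the algorithm. We include an analysis because we need a bound with no spare logarithms, for a learner that does not know $\epsilon$.

**Lemma 2.** *Let $K_0=C_0\,ns\ln(sR)\ln(ns/\delta)$, for a suitable absolute constant $C_0$. There is a polynomial-time learner with inputs $n,s,\delta,R,\mu$ that, for every $L$ and $\epsilon$, achieves divergence at most $\epsilon$ on $\mathcal C(n,s,L,\mu,R)$ with probability at least $1-\delta$ whenever $m\ge K_0L/(\epsilon\mu^2)$.*

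*Proof.* Put $t=\ln(20ns/\delta)$, $T=\lceil32t/\mu^2\rceil$ and $m'=\lfloor m/3\rfloor\ge T$.

*The graph.* Create a root whose *bag* holds the first $T$ examples, without durations. Read each of the next $m'$ examples from the root. If it needs a missing arc $(q,\sigma)$, $\sigma\in\Sigma$, it *exits*, and its untimed suffix after $\sigma$ goes into the bag of that arc. When this bag holds $T$ strings, compare its empirical law with those of the nodes. Direct the arc to a node at $L_\infty$ distance less than $\mu/2$ if there is one. Otherwise direct it to a new node, which inherits the bag.

Consider the ideal run, in which each arc with a full bag is directed to its true destination. Whether an example contributes to the bag of $(q,\sigma)$ depends only on earlier examples and on its own prefix up to that $\sigma$. So the bag is an initial segment of an i.i.d. sequence from $P_{\tau(q,\sigma)}$.

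By the Dvoretzky–Kiefer–Wolfowitz inequality [14], an empirical distribution function based on $T$ points errs by $x$ or more with probability at most $2e^{-2Tx^2}$. Enumerate $\Sigma^*$ and take $x=\mu/8$. Except with probability $2(ns+1)e^{-t}$, every full bag is at $L_\infty$ distance less than $\mu/4$ from its law. In that case the actual run equals the ideal one, which we now analyse.

Let $e_j$ be the conditional probability that the $j$th example exits, and let $I_j$ indicate that it does. Then $e_j$ is nonincreasing and $\sum I_j\le nsT$. Conditioning successively gives $\mathbb E\exp\sum_j(e_j/2-I_j)\le1$. So, except with probability $e^{-t}$, the exit probability of the final graph satisfies
$$p_{\rm exit}\le2(nsT+t)/m'.$$

*The parameters.* Take $m'$ fresh examples. For each node $q$, record the symbol and duration emitted at the first visit to $q$ by each example that reaches $q$ without exiting. Let $p_q$ be the probability of such a visit. Let $N$ be the number of records at $q$, of which $N_\sigma$ have symbol $\sigma$.

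Set $\hat\gamma(q,\sigma)$ proportional to $N_\sigma+t$. Let $\hat\lambda_{q,\sigma}$ be the inverse of the mean recorded duration if $N_\sigma\ge8t$, and $1$ otherwise. Missing arcs lead to a looping ground state that emits uniformly from $\Sigma'$ at rate $1$.

Write $\gamma_\sigma=\gamma(q,\sigma)$, and let $Y_\sigma$ be $\lambda_{q,\sigma}$ times the mean recorded duration. By the Chernoff bounds for binomial and gamma variables, each of the following fails with probability at most $2e^{-t}$:
$$|\sqrt N-\sqrt{m'p_q}|\le\sqrt t,\qquad|\sqrt{N_\sigma}-\sqrt{N\gamma_\sigma}|\le\sqrt t,\qquad N_\sigma(Y_\sigma-1-\ln Y_\sigma)\le t.$$
All the failure probabilities in this proof add up to at most $\delta$. Assume that no failure occurs, and let $d_q$ be the term $d$ of (2) at node $q$.

If $N<8t$, then $m'p_q\le18t$ and $d_q\le\ln(s+9)+\ln R$.

Now let $N\ge8t$, so that $m'p_q\le3N$. Put $u_\sigma=(N_\sigma+t)/N$. The numbers $\sqrt{N\gamma_\sigma}$ and $\sqrt{Nu_\sigma}$ differ by at most $2\sqrt t$, and the second is at least $\sqrt t$. Using $\ln x\le x-1$,
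$$\mathsf{KL}(\gamma\|\hat\gamma)\le\sum_\sigma\frac{(\gamma_\sigma-u_\sigma)^2}{u_\sigma}\le\frac{64(s+1)t}N.$$
For the rates, note that $N\gamma_\sigma\le2(N_\sigma+t)$. A symbol with $N_\sigma<8t$ thus contributes at most $18t\ln R/N$ to $d_q$. If $N_\sigma\ge8t$, then $Y_\sigma\in[1/2,2]$, and
$$\mathsf{KL}(\lambda_{q,\sigma}\|\hat\lambda_{q,\sigma})\le(Y_\sigma-1)^2/Y_\sigma\le16(Y_\sigma-1-\ln Y_\sigma)\le16t/N_\sigma.$$
Such a symbol contributes at most $36t/N$.

In all cases $p_qd_q=O(st\ln(sR)/m)$. The expected number of visits to $q$ before exiting is at most $Lp_q$, and the expected number of steps after exiting is at most $Lp_{\rm exit}$. By (2),
$$\mathsf{KL}(A\|\hat A)\le L\sum_qp_qd_q+Lp_{\rm exit}\ln((s+1)R)=O\big(nsLT\ln(sR)/m\big).\qquad∎$$

### 2.4 Wide Time Scales and Blind Learners

*Proof of Theorem 1.* The upper bound is Lemma 2, since $R\ge s$. For the lower bound, let $h$ be the largest integer with $2^{h+2}\le n/2$, and put
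$$k=\lceil\log_2B\rceil,\qquad\ell=\lfloor L/2\rfloor,\qquad\rho=\frac{640\,\epsilon}{\ell\ln R}.$$
For $C_1$ large, these values satisfy the conditions of Section 2.2, and all the automata built there lie in $\mathcal C(n,s,L,\mu,R)$. Moreover, $ns/24\le D\le B$ and $\epsilon_0=\epsilon$.

We have $(1-\mu)^\ell\ge e^{-\mu L}$, $\ell\le e^{\mu L}/\mu\le Be^{\mu L}$ and $2^k\le2B$. By the assumption on $R$,
$$\frac{\epsilon_1}\epsilon=\frac{40(1-\mu)^\ell\sqrt R}{D2^k\ell\ln R}\ge\frac{20\sqrt R}{B^3e^{2\mu L}\ln R}\ge1.$$
So Lemma 1 applies to any learner for the class. Since $n\ge C_1$ is large, $\ln\frac{\sqrt D}{3840\delta}\ge\frac14\ln\frac{ns}\delta$. Both alternatives of the lemma then give $m\rho=\Omega(B)$, that is, $m=\Omega(BL\ln R/\epsilon)$. ∎

*Proof of Theorem 2.* Suppose that $1/a+2/b\le1$. Run the learner of Lemma 2 with the guess $\mu'=\min\{1,(K_0/m)^{1/b}\}$. If
$$m\ge K_0\max\{(L/\epsilon)^a,\ \mu^{-b}\},$$
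then $\mu'\le\mu$, so the target is $\mu'$-distinguishable. Also, $m\mu'^2/K_0=(m/K_0)^{1-2/b}\ge L/\epsilon$. Lemma 2 gives the guarantee.

Now suppose that $1/a+2/b>1$ and that a blind learner has exponents $(a,b)$. Choose $0<x<1/a$ and $0<y<1/b$ with $x+2y>1$. For large $m$, use the construction of Section 2.2 with
$$s=3,\quad h=1,\quad\ell=2,\quad k=\lceil\log_2(20m)\rceil,\quad\rho=m^{-x},\quad\mu=m^{-y},\quad R=m^{2x+3}.$$
On all these targets, give the learner the same inputs, with $n=3k+9$, $L=3k+5$ and $\delta=10^{-4}$. We apply its guarantee twice. Both times the polynomial $p$ is polylogarithmic in $m$.

- The target $A_0$ is $1/(8k)$-distinguishable. Since $ax<1$, the learner achieves divergence at most $m^{-x}\le\epsilon_0$ on it.
- Each $A_{G,w}$ is $m^{-y}$-distinguishable. Since $by<1$, the learner achieves divergence at most $1$ on it, whereas $\epsilon_1=\Omega(\sqrt m)$.

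Thus Lemma 1 applies with $D=4$. Its first alternative is false by the choice of $k$. The second gives $m^{1-x-2y}\ge1/72$, which is false for large $m$. ∎

### 2.5 Narrow Time Scales

*Proof of Theorem 3(a).* Let $K=\lceil2(2s+3)Lm/\delta^2\rceil$. Let $\mathcal H$ contain the $n$-state AsPDFA whose emission probabilities are all positive multiples of $1/K$ and whose rates are multiples of $1/K$ in $[1,R]$. Then $\ln|\mathcal H|\le n(s+1)\ln(nK^2R)$. The learner returns a member $\hat A$ of $\mathcal H$ of maximum likelihood.

Given the target $A$, replace each probability $\gamma$ by $(\lfloor(K-s-1)\gamma\rfloor+1)/K$ and assign any remaining mass to $\xi$. Round the rates down, and fill in missing states and transitions arbitrarily. By (2) and (4), the resulting $A^*\in\mathcal H$ satisfies
$$\mathsf{KL}(A\|A^*)\le L(2s+3)/K\le\delta^2/(2m).$$
By Pinsker's inequality, samples of size $m$ from $A$ and $A^*$ are within $\delta/2$ in total variation.

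Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Under $A^*$, a fixed $A'$ has likelihood at least that of $A^*$ with probability at most $\exp(-m\mathsf H^2(A^*,A')/2)$. This is Markov's inequality for the square root of the likelihood ratio. A union bound, the triangle inequality and $\mathsf H^2\le\mathsf{KL}$ show that, with probability at least $1-\delta$ under $A$,
$$\mathsf H^2(A,\hat A)=O\big(\ln(|\mathcal H|/\delta)/m\big).$$

To pass to KL divergence, treat each symbol and each duration as a separate coordinate, padding strings after $\xi$. For symbols, use the inequality $\mathsf{KL}(P\|Q)\le(2+\ln\|dP/dQ\|_\infty)\,\mathsf H^2(P,Q)$ [15, Lemma 7.23]. For exponential laws whose rates have ratio $x\in[1/R,R]$, we have $\mathsf{KL}\le(x-1)^2/x$ and $\mathsf H^2=2(\sqrt x-1)^2/(1+x)$, so $\mathsf{KL}\le4R\,\mathsf H^2$. The conditional laws of every coordinate therefore satisfy $\mathsf{KL}\le\beta\mathsf H^2$, with $\beta=4R+\ln K$.

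For any joint laws $P_{XY}$ and $Q_{XY}$, the triangle inequality and data processing give
$$\mathbb E_{P_X}\mathsf H^2(P_{Y|X},Q_{Y|X})=\mathsf H^2(P_{XY},P_XQ_{Y|X})\le4\mathsf H^2(P_{XY},Q_{XY}).$$
Apply this to the coordinates of the first $j_0=\lceil2L\rceil\lceil\log_2m\rceil$ steps. From any state, the target stops within $\lceil2L\rceil$ steps with probability at least $1/2$. So the expected number of steps after $j_0$ is at most $L/m$. Hence
$$\mathsf{KL}(A\|\hat A)\le8\beta j_0\,\mathsf H^2(A,\hat A)+\frac{4\beta L}m=O\Big(\frac{nsLR}m\ln^3\frac{nsLRm}\delta\Big).\qquad∎$$

When $R$ is small, a single mistake is no longer fatal. We therefore replace the password with a large table, so that the learner must make many mistakes.

*Proof of Theorem 3(b).* Let $k=\lfloor\log_2\min\{R/8,\mu^{-2}\}\rfloor\ge3$, and let $h$ be the largest integer with $6k2^h\le n$. Put
$$J=k(h+1),\quad\eta=\frac1{8J},\quad\ell=\lfloor L/2\rfloor,\quad\rho=\frac{200\epsilon}\ell,\quad D=2^h\Big\lfloor\frac{s-1}2\Big\rfloor\ge\frac{ns}{48k}.$$
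Then $J\le\log_2^2B$. For $C_2$ large, we have $h\ge1$, $\mu\le\eta$, $\rho\le1/2$ and $D\ge3$.

*The targets.* Choose $\lfloor(s-1)/2\rfloor$ disjoint pairs of symbols from $\Sigma\setminus\{\#\}$. A *block* is a complete binary tree of depth $h$ made of tagged states. Apart from $\#$, inner nodes emit a uniform bit and leaves emit a uniform symbol from the chosen pairs. A passage through a block thus encodes a pair $(g,y)\in[D]\times\{0,1\}$.

Take blocks $F_1,\dots,F_k$ with weights $\eta$, and $Z_1,\dots,Z_k$ with weights $\eta+\mu$. Corresponding nodes of $F_i$ and $Z_i$ share a tag, and tags are otherwise distinct. Write $F_{k+1}=f$ and $Z_{k+1}=z$.

Given tables $\phi=(\phi_1,\dots,\phi_k)$, with $\phi_i:[D]\to\{0,1\}$, define $A_\phi$ as follows. The initial state has its own tag, of weight $1-\rho$, and otherwise emits $0$ and enters $Z_1$. Every passage through $F_i$ leads to $F_{i+1}$. A passage $(g,y)$ through $Z_i$ leads to $Z_{i+1}$ if $y=\phi_i(g)$, and to $F_{i+1}$ otherwise.

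There are $3k(2^{h+1}-1)+5\le n$ states, and expected lengths are at most $J+\ell+\log_2n+2\le L$. So $A_\phi\in\mathcal C(n,s,L,\mu,R)$.

*What success requires.* A *route* is the initial $0$ followed by $k$ passages. There are $(2D)^k$ routes, each of probability at least $\frac34\rho(2D)^{-k}$. A fraction $2^{-k}$ of them lead to $z$, and we call these *slow*.

Let $V$ be the set of routes $u$ such that $\hat\lambda(u0^j)\le R/8$ for at least half of the indices $1\le j\le\ell$. Let $v$ be the fraction of all routes that lie in $V$, and let $U(V,\phi)$ be the fraction of slow routes that do.

As $\mu\ell\le1/2$, both bounds in (5) are at least $1/8$. By (4), a predicted rate of at most $R/8$ costs at least $1$ at $f$. A larger one costs at least $2^k/2$ at $z$. So (3) gives
$$\mathsf{KL}(A_\phi\|\hat A)\ge\frac{3\rho\ell}{64}\Big(\max\{v-2^{-k},0\}+\frac{1-U(V,\phi)}2\Big).$$
Divergence at most $\epsilon$ therefore implies
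$$v\le1/4\qquad\text{and}\qquad U(V,\phi)\ge3/4.\tag{7}$$

*Success needs much information.* Let $\phi$ be uniformly random, and first let $V$ be fixed, so that $\mathbb EU=v$. We use Hoeffding's averaging argument [10]. For permutations $\pi_1,\dots,\pi_k$ of $[D]$, consider the $D$ slow routes with $g$-coordinates $(\pi_1(j),\dots,\pi_k(j))$, $j\in[D]$. Let $U_\pi$ be the fraction of them in $V$.

These routes depend on disjoint entries of $\phi$, so $U_\pi$ is an average of $D$ independent indicators. Also, $U$ is the average of $U_\pi$ over all $\pi$. Jensen's inequality and Hoeffding's lemma give $\mathbb Ee^{\theta(U-v)}\le e^{\theta^2/(8D)}$ for all $\theta$. Taking $\theta=2D$, we see that (7) has probability at most $e^{-D/2}$ whenever $V$ is independent of $\phi$.

For the set $V$ produced by a successful learner, (7) has probability at least $0.99$. By data processing, the mutual information between $\phi$ and the sample $S$ satisfies
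$$I(\phi;S)\ge0.99\,D/2-\ln2\ge D/4.$$

*Each example carries little information.* Define a law $Q$, not depending on $\phi$, that enters $F_1$ instead of $Z_1$. After a complete route, it continues from $z$ with probability $2^{-k}$ and from $f$ otherwise.

Apply the chain rule to $\mathsf{KL}(A_\phi\|Q)$. Each of the at most $J$ steps in the blocks costs at most $\mu^2/(\eta(1-\eta))\le16J\mu^2$. The continuation costs at most $k\ln2$ after a slow route, and at most $-\ln(1-2^{-k})\le2^{1-k}$ after any other. Since $\mu^2\le2^{-k}$,
$$I(\phi;S)\le m\max_\phi\mathsf{KL}(A_\phi\|Q)\le m\rho\big(16J^2\mu^2+(k+2)2^{-k}\big)\le18\,m\rho J^22^{-k}.$$
Comparing the two bounds on $I(\phi;S)$ yields
$$m^*=\Omega\Big(\frac{nsL\min\{R,\mu^{-2}\}}{\epsilon\ln^5B}\Big).\tag{8}$$

If $\ln R\ge C_1(\ln B+1)$, the minimum in the statement is $\mu^{-2}\ln R$, and Theorem 1 gives the result. Otherwise $\ln R=O(\ln B)$, and (8) matches the better of Lemma 2 and part (a) up to the permitted factors. ∎

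## 3 Discussion

In the range of Theorem 1, the exponents of $n$, $s$, $L$, $1/\epsilon$ and $\ln R$ in (1) can all be lowered to one when $\mu$ is known, and no further. The exponent of $1/\mu$ cannot be lowered at all. The factor $\ln(1/\delta)$ also has to multiply the whole bound, whereas in classical PAC learning it is only added to the dimension.

The lower bounds allow the learner to use durations in any way. The duration-based state tests proposed in [2] may enlarge the class of efficiently learnable targets, but they cannot beat these bounds on the class considered there.

The requirement that the hypothesis be an AsPDFA, as it is in [2], is essential. If a finite family $\mathcal H$ approximates every target within KL divergence $\zeta$, then a mixture of its members achieves expected divergence at most $\zeta+\ln|\mathcal H|/m$ [19]. For the family of Section 2.5 this is $O(ns\ln(nsLRm)/m)$, with no dependence on $\mu$. A mixture can cheaply reserve a little probability for slow durations. An AsPDFA, however large, must commit to one rate for each prefix.

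Some cases remain open. Our constructions need three symbols, and they need $n$, $L$ and $1/\mu$ to exceed the stated logarithmic thresholds. We also have not determined $m^*$ when $L>1/\mu$ and $R$ is below the threshold of Theorem 1.
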